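# A dichotomy theorem for solving formula equations in linear arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvability of affine formula equations by linear equation systems is decidable, because affine subspaces form a model abstraction in which fixed-point iterations terminate. We ask whether a larger class of solutions can be decidable for a different reason. We answer this for all classes of relations that are definable in linear arithmetic over $\mathbb Q$ or $\mathbb Z$, contain the linear equations, and are closed under conjunction, linear substitution and existential quantification. Solvability in such a class is decidable if and only if the class is a model abstraction without infinite ascending chains. Equivalently, all its relations are closed under $x+m(y-z)$ for one fixed $m\geq1$. Over $\mathbb Q$ only the affine subspaces qualify, while over $\mathbb Z$ infinitely many classes do. Every other such class is undecidable already for affine Horn formula equations. We also obtain a dichotomy for finitely generated classes over $\mathbb Q$ without closure under existential quantification.

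## 1 Introduction

A formula equation asks for formulas that can take the place of its predicate variables. In verification these formulas are invariants, and they are sought in a class fixed in advance. Consider

$$\exists X\,\big(X(1)\land\forall u\,(X(u)\to X(2u))\land\neg X(0)\big).\tag{$*$}$$

No system of linear equations solves $(*)$, since a system satisfied by $1$ and $2$ is also satisfied by $0$. There are several ways to enlarge the class: $v\neq0$ is a solution, so is $v>0$, and so is $v\not\equiv0\pmod 3$ over the integers.

Hetzl and Zivota [5] proved that solvability of affine formula equations by linear equation systems over $\mathbb Q$ is decidable. Hetzl and Kloibhofer [4] derive this from their abstract fixed-point theorem. The affine subspaces form a model abstraction, which means that every set has a least affine superset, and their ascending chains are finite.

We ask for the converse. *If the formula equations stay the same and the class of solutions grows, when does decidability survive? Can it survive where the fixed-point argument fails?* Undecidability is known for individual classes, such as semilinear sets [2] and, recently, convex polyhedra [12]. Such results do not transfer automatically to other classes, because decidability is not monotone in the class of solutions.

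We settle the question for every class of relations definable in linear arithmetic that contains the linear equations and is closed under conjunction, linear substitution and existential quantification.

1. Solvability is decidable exactly when the class is a model abstraction with the ascending chain condition.
2. Over $\mathbb Q$ this holds only for the affine subspaces.
3. Over $\mathbb Z$ it holds exactly when, for some $m\ge1$, all relations in the class are closed under $(x,y,z)\mapsto x+m(y-z)$.

Thus, of the three solutions of $(*)$ above, only the last generates a decidable class.

The algorithms handle non-Horn clauses with arbitrary constraints from linear arithmetic. The undecidability proofs need only Horn clauses without the order symbol, but they do use clauses with several premises.

Sections 2 and 3 fix the terminology, and Section 4 states and proves the dichotomy. Section 5 treats finitely generated classes over $\mathbb Q$ without existential quantification. Section 6 draws consequences for polynomial and semialgebraic solutions. Earlier work is discussed in Section 7.

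## 2 Preliminaries

### 2.1 Notations

Unless stated otherwise, $M$ is $\mathbb Z$ or $\mathbb Q$. A *linear term* has the form $c_0+\sum_i c_ix_i$ with $c_i\in M$, and a *linear equation* equates two linear terms. An *affine map* $M^k\to M^l$ is given by $l$ linear terms. We count $\emptyset$ as an affine subspace. A subset of $M$ is *co-bounded* if its complement is bounded.

The *section* of $R\subseteq M^k$ through $a,b\in M^k$ is

$$R_{a,b}=\{t\in M\mid a+t(b-a)\in R\}.$$

A set $R\subseteq\mathbb Q^k$ is an affine subspace iff $R_{a,b}=\mathbb Q$ for all $a,b\in R$.

*Linear arithmetic* is the first-order theory of $(M,0,1,+,<)$, and *definable* always refers to this structure. The theory is decidable. We use two standard consequences of quantifier elimination.

- **(Q)** A definable relation over $\mathbb Q$ is a finite union of *cells*, that is, non-empty sets given by linear equations and strict linear inequalities. A cell is convex and open in its affine hull. In particular, a definable subset of $\mathbb Q$ is a finite union of points and intervals with endpoints in $\mathbb Q\cup\{\pm\infty\}$.
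- **(Z)** A definable subset of $\mathbb Z$ is eventually periodic in both directions.

### 2.2 Counter machines

A *machine* has two counters and finitely many states, including an initial state $s_0$ and two final states $\mathrm{acc}$ and $\mathrm{rej}$. Each non-final state carries one instruction:

- $\mathrm{inc}(i,s')$ increments counter $i$ and moves to $s'$.
- $\mathrm{test}(i,s',s'')$ moves to $s'$ if counter $i$ is zero. Otherwise it decrements the counter and moves to $s''$.

The run starts in $s_0$ with both counters zero. The machine *accepts* if the run reaches $\mathrm{acc}$ and *rejects* if it reaches $\mathrm{rej}$. These machines simulate Turing machines [10]. Hence accepting and rejecting machines are *recursively inseparable*: no decidable set contains all of the former and none of the latter.

## 3 Formula equations and domains

**Definition 1.** A *clause* is a formula

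$$\gamma\land X_1(\bar t_1)\land\dots\land X_k(\bar t_k)\to Y_1(\bar s_1)\lor\dots\lor Y_l(\bar s_l),$$

where the *constraint* $\gamma$ is a formula of linear arithmetic, the $X_i,Y_j$ are predicate variables, and their arguments are linear terms. A *formula equation* has the form $\exists\bar X\,\forall\bar x\,\psi$, where $\psi$ is a finite conjunction of clauses. It is *Horn* if $l\le1$ in every clause. It is *affine* if every constraint is a Boolean combination of linear equations. A *solution* is a tuple of relations satisfying $\forall\bar x\,\psi$ in $M$.

Up to conjunctive normal form, the affine formula equations over $\mathbb Q$ are those of [4, 5]. We describe a class of solutions by the relations it defines.

**Definition 2.** A *domain* is a family $\mathcal C=(\mathcal C_k)_{k\ge1}$, with $\mathcal C_k\subseteq\mathcal P(M^k)$, that contains the sets defined by linear equations and is closed under binary intersections and under preimages by affine maps. We say that $\mathcal C$

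1. is *definable* if all its relations are definable,
2. is *closed under projection* if it is closed under existential quantification,
3. is *complete* if each $\mathcal C_k$ is closed under arbitrary intersections,
4. satisfies the *ascending chain condition (ACC)* if no $\mathcal C_k$ has an infinite strictly ascending chain.

The *solution problem* for $\mathcal C$ asks whether a given formula equation has a solution in $\mathcal C$.

We write $\alpha(A)$ for the least member of $\mathcal C$ containing $A$, if there is one. A domain is complete iff $\alpha(A)$ always exists. In that case $\alpha$ and the inclusion form a Galois connection, so $\mathcal C$ is a model abstraction in the sense of [4].

A domain contains all sections of its relations. If it is closed under projection, it also contains their images under affine maps.

**Example 3.** The affine subspaces and the closed convex polyhedra over $\mathbb Q$ are definable domains closed under projection. The first is complete and satisfies the ACC. The second has neither property.

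Over $\mathbb Z$, let $\mathcal C^{(m)}$ consist of all relations closed under $(x,y,z)\mapsto x+m(y-z)$. This operation commutes with affine maps, so $\mathcal C^{(m)}$ is a domain closed under projection. The non-empty members of $\mathcal C^{(1)}$ are the cosets of subgroups.

For non-empty $R\in\mathcal C^{(m)}$ let $\Lambda(R)$ be the group generated by $R-R$. Then

$$R\text{ lies in one coset of }\Lambda(R),\qquad R+m\Lambda(R)=R.\tag{1}$$

So $R$ is a finite union of cosets of $m\Lambda(R)$, and $\mathcal C^{(m)}$ is definable. For $q\ge3$ the set $\{0,1\}+q\mathbb Z$ belongs to $\mathcal C^{(m)}$ iff $q\mid m$, because membership forces it to contain $m$ and $-m$. Hence there are infinitely many different domains $\mathcal C^{(m)}$.

## 4 The dichotomy theorem

Our main result is the following.

**Theorem 4 (Dichotomy).** *Let $M\in\{\mathbb Z,\mathbb Q\}$ and let $\mathcal C$ be a definable domain over $M$ that is closed under projection. The following are equivalent.*

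- **(A)** *The solution problem for $\mathcal C$ is decidable.*
- **(B)** *It is decidable for affine Horn formula equations with predicate variables of arity at most $3$.*
- **(C)** *$\mathcal C$ is complete and satisfies the ACC.*
- **(D)** *There is an integer $m\ge1$ such that every relation in $\mathcal C$ is closed under $(x,y,z)\mapsto x+m(y-z)$.*

*For $M=\mathbb Q$ these conditions hold iff $\mathcal C$ consists of the affine subspaces.*

Section 4.1 gives the algorithm. Section 4.2 shows that a domain violating (D) contains one of a few kinds of unary relations. Sections 4.3 and 4.4 use these relations to simulate machines.

### 4.1 The decidable domains

**Lemma 5.** *Let $\mathcal C$ be a definable domain with the ACC. Suppose that, for finite $A$, the set $\alpha(A)$ exists and a formula defining it is computable from $A$. Then $\mathcal C$ satisfies (A) and (C).*

*Proof.* For an arbitrary set $A$, the sets $\alpha(A')$ with $A'\subseteq A$ finite form a directed family. By the ACC this family has a greatest element, which is $\alpha(A)$. So $\mathcal C$ is complete.

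Given a formula equation with predicate variables $X_1,\dots,X_n$, we build a tree whose nodes are tuples $(A_1,\dots,A_n)$ of finite sets. The root is $(\emptyset,\dots,\emptyset)$. At each node we decide whether $(\alpha(A_i))_i$ is a solution, and if so we answer yes.

Otherwise we search for a clause and an assignment to its individual variables that falsify it. For each atom $X_j(\bar s)$ in the conclusion of this clause we create a child by adding the value of $\bar s$ to $A_j$. This strictly enlarges $\alpha(A_j)$. By the ACC and König's lemma the tree is finite. If no node gives a solution, we answer no.

Suppose that $(R_i)_i$ is a solution in $\mathcal C$. Call a node good if $A_i\subseteq R_i$, and hence $\alpha(A_i)\subseteq R_i$, for all $i$. The root is good. If a good node is not a solution, the premises of the chosen clause instance hold for $(R_i)_i$. So does one of its conclusions, and the corresponding child is good. As the tree is finite, the algorithm finds a solution. ∎

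**Lemma 6.** *A definable domain that is closed under projection and satisfies (D) meets the hypotheses of Lemma 5. Over $\mathbb Q$ it consists of the affine subspaces.*

*Proof.* Let $M=\mathbb Q$, $R\in\mathcal C$ and $a,b\in R$. The section $R_{a,b}$ contains $0$ and is invariant under $t\mapsto t\pm m$. It is unbounded, so by (Q) it contains a ray. By invariance it equals $\mathbb Q$. Hence $\mathcal C$ consists of the affine subspaces, for which the claim is linear algebra.

Let $M=\mathbb Z$. Replacing $m$ by $2m$, we may assume $m\ge2$. By (1), only finitely many $R\in\mathcal C_k$ contain a given point and have a given group $\Lambda(R)$. Since ascending chains of subgroups of $\mathbb Z^k$ stabilise, the ACC follows.

Consider the members of $\mathcal C_n$ that contain the unit vectors $e_1,\dots,e_n$ and lie in the hyperplane $\sum_i\lambda_i=1$. They all have the same group $\Lambda$, so there are finitely many. Their intersection is $\Delta_n=\alpha(\{e_1,\dots,e_n\})$. Closure under images and preimages of the map $\lambda\mapsto\sum_i\lambda_ia_i$ gives

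$$\alpha(\{a_1,\dots,a_n\})=\Big\{\sum_i\lambda_ia_i\ \Big|\ \lambda\in\Delta_n\Big\}.\tag{2}$$

By (1), whether a tuple with sum $1$ belongs to $\Delta_n$ depends only on its entries modulo $m$. It therefore suffices to show that $\Delta=\bigcup_n\Delta_n$ is decidable.

Applying (2) to unit vectors $a_i$ shows that $\Delta$ is closed under permuting entries, inserting a zero, and replacing several entries by their sum. In particular, inserting a zero preserves both membership and non-membership. So membership of a tuple with sum $1$ depends only on its *profile* $\nu\in\mathbb N^{m-1}$, where $\nu_r$ counts the entries congruent to $r$ modulo $m$, for $1\le r<m$.

Let $B$ be the set of profiles of tuples with sum $1$ outside $\Delta$. Take such a tuple $\lambda$ with profile $\nu$, and append $m$ entries $r$ and one entry $-mr$. The new tuple lies outside $\Delta$, because merging the new entries with $\lambda_1$ gives back $\lambda$. Thus $\nu\in B$ implies $\nu+me_r\in B$.

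By Dickson's lemma, applied in each residue class modulo $m$, the set $B$ is a finite union of sets $\nu+m\mathbb N^{m-1}$. Hence $\Delta$ is decidable. ∎

The finite description of $B$ depends on $\mathcal C$ and is built into the algorithm. No effective presentation of $\mathcal C$ is assumed.

**Example 7.** On $(*)$ and the domain $\mathcal C^{(3)}$, the algorithm visits $\emptyset$, $\{1\}$ and $\{1,2\}$. It stops with the solution $\alpha(\{1,2\})=\{1,2\}+3\mathbb Z$. In $\mathcal C^{(1)}$ we have $\alpha(\{1,2\})=\mathbb Z$, so the clause $\neg X(0)$ fails and the answer is no.

### 4.2 Unary relations

**Lemma 8.** *Let $\mathcal C$ be a definable domain over $\mathbb Q$.*

1. *If $\mathcal C_1$ contains a finite set with at least two elements, then $\{0,1\}\in\mathcal C$.*
2. *If $\mathcal C_1$ contains an infinite set that is not co-bounded, then $\mathcal C$ contains one of the intervals $(0,1)$ and $[0,1]$.*

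*Proof.* For 1, apply an affine bijection so that the two least elements of the set $S$ are $0$ and $1$. Then $S\cap(1-S)=\{0,1\}$.

For 2, by (Q) we may reflect the set $S$ so that it is bounded below. Translate it so that the infimum of its interior is $0$. Then $S\cap(-\infty,0)$ is finite, and $(0,\varepsilon]\subseteq S$ for some $\varepsilon>0$. Hence

$$T:=S\cap(\varepsilon-S)=I\cup F,$$

where $I$ is $(0,\varepsilon)$ or $[0,\varepsilon]$, and $F$ is finite and disjoint from $[0,\varepsilon]$. For small $\delta>0$ we get $T\cap(T+\delta)=I\cap(I+\delta)$. This is $(\delta,\varepsilon)$ or $[\delta,\varepsilon]$, and an affine bijection finishes the proof. ∎

**Lemma 9.** *Let $\mathcal C$ be a definable domain over $\mathbb Z$ that is closed under projection and violates (D). Then $\mathbb Z\setminus\{0\}\in\mathcal C$, or $\{0,1\}+q\mathbb Z\in\mathcal C$ for infinitely many $q\ge1$.*

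*Proof.* Suppose that $\mathbb Z\setminus\{0\}\notin\mathcal C$ and that $\{0,1\}+q\mathbb Z\notin\mathcal C$ for all $q>q_0$, where $q_0\ge2$. Put $m=q_0!$. We derive (D) in three steps.

*Step 1. Every periodic $S\in\mathcal C_1$ with $0,1\in S$ contains $m\mathbb Z$.*

Let $N\ge1$ be a period of $S$. There are finitely many $N$-periodic sets, so there is a least $N$-periodic $J\in\mathcal C_1$ containing $0$ and $1$. The integers $t$ with $J+t\subseteq J$ are closed under addition and include $\pm N$. So they form a subgroup $d\mathbb Z$ with $d\ge1$. Since $d\mathbb Z\subseteq J\subseteq S$, it suffices to show $d\mid m$.

Fix $\lambda\in J$ and put $\mu=1-\lambda$. For $a,b\in J$ the section $J_{a,b}$ is $N$-periodic and contains $0$ and $1$. By minimality it contains $\lambda$, so $\mu a+\lambda b\in J$. Iterating this $n=N+1$ times gives

$$\sum_{w\in\{0,1\}^n}\lambda^{|w|}\mu^{n-|w|}a_w\in J\qquad\text{for all }a_w\in J,$$

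where $|w|$ is the number of ones in $w$. The coefficients sum to $1$.

For $1\le k\le n-1$ the coefficient $c_k=\lambda^k\mu^{n-k}$ occurs at $\binom nk\ge N$ positions. Put $1$ at one of them, $0$ at $N-1$ of them, and a given $a\in J$ at all remaining positions. The sum is $a+c_k-Nc_ka$, so $a+c_k\in J$. Thus $d$ divides every $c_k$, and hence divides

$$\sum_{k=1}^{n-1}\binom{n-2}{k-1}c_k=\lambda\mu(\lambda+\mu)^{n-2}=\lambda(1-\lambda).$$

Let $q$ be a prime power dividing $d$. As $\lambda$ and $1-\lambda$ are coprime, every $\lambda\in J$ is congruent to $0$ or $1$ modulo $q$. So $\{0,1\}+q\mathbb Z=J+q\mathbb Z\in\mathcal C$, which gives $q\le q_0$. Therefore $d\mid m$.

*Step 2. Every $S\in\mathcal C_1$ with $0,1\in S$ contains $m\mathbb Z$.*

Suppose that $x\in m\mathbb Z\setminus S$. By (Z) we can choose $N\geq1$ such that membership in

$$T=\{y\mid x+Ny\in S\}\in\mathcal C_1$$

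is constant on the positive integers and constant on the negative integers. We have $0\notin T$. Step 1 gives $x\in S+N\mathbb Z$, so $T\ne\emptyset$. By assumption $T\ne\mathbb Z\setminus\{0\}$.

So, up to reflection, $T$ is the set of positive integers, and $T\cap(3-T)=\{1,2\}$. Then $\{0,1\}\in\mathcal C$, and hence $\{0,1\}+q\mathbb Z\in\mathcal C$ for all $q$. This is a contradiction.

*Step 3. Condition (D) holds.*

Let $R\in\mathcal C$. Applying Step 2 to sections gives $a+mk(b-a)\in R$ for all $a,b\in R$ and $k\in\mathbb Z$. For $x,y,z\in R$, the points $y'=x+m(m-1)(y-x)$ and $z'=x+m^2(z-x)$ therefore lie in $R$. So does

$$z'+m(y'-z')=x+m^2(m-1)(y-z).$$

This is (D) with the constant $m^2(m-1)$. ∎

### 4.3 Describing a run

In the first reduction, the solution lists the configurations of an accepting run. The constraints are linear equations only, so the list may also be read modulo a large number.

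**Lemma 10.** *From a machine one can compute an affine Horn formula equation, with arities at most $3$, that has the following properties.*

1. *If the machine rejects, there is no solution.*
2. *If the machine accepts, there is a solution by finite sets $F_i\subseteq\mathbb Z^{k_i}$. Over $\mathbb Z$, the sets $F_i+q\mathbb Z^{k_i}$ also form a solution for all sufficiently large $q$.*

*Proof.* We use a ternary $X_s$ for each state $s$, and a unary $Y$. Write $\bar x=(x_1,x_2)$. The clauses are

$$X_{s_0}(0,0,0),\qquad X_s(t,\bar x)\to Y(t),\qquad X_{\mathrm{rej}}(t,\bar x)\to\bot,$$

together with

$$X_s(t,\bar x)\to X_{s'}(t+1,\bar x+e_i)$$

if $s$ carries $\mathrm{inc}(i,s')$, and

$$X_s(t,\bar x)\land x_i=0\to X_{s'}(t+1,\bar x),$$
$$X_s(t,\bar x)\land Y(x_i-1)\to X_{s''}(t+1,\bar x-e_i)$$

if $s$ carries $\mathrm{test}(i,s',s'')$.

Let $(s_t,\bar c_t)_t$ be the run. At time $t$ both counters lie in $\{0,\dots,t\}$. By induction on $t$, every solution satisfies $X_{s_t}(t,\bar c_t)$ and $Y(0),\dots,Y(t)$. This proves 1.

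If the run accepts at time $L$, put $X_s=\{(t,\bar c_t)\mid s_t=s\}$ and $Y=\{0,\dots,L\}$. For every counter value $c$ in the run, $Y(c-1)$ holds iff $c\ne0$. So these sets form a solution.

Now let $q>L+1$. For such a value $c$ we have $c\equiv0\pmod q$ iff $c=0$, and $c-1\in Y+q\mathbb Z$ iff $c\neq0$. The updates are translations and so respect congruence modulo $q$. Hence the sets remain a solution modulo $q$. ∎

**Corollary 11.** *Let $\mathcal C$ be a domain closed under projection. Suppose that $\{0,1\}\in\mathcal C$, or that $M=\mathbb Z$ and $\{0,1\}+q\mathbb Z\in\mathcal C$ for infinitely many $q\geq1$. Then (B) and (C) fail.*

*Proof.* Let $F=\{a_1,\dots,a_n\}\subseteq M^k$. In the first case

$$F=\Big\{\sum_i\lambda_ia_i\ \Big|\ \lambda_i\in\{0,1\},\ \sum_i\lambda_i=1\Big\}\in\mathcal C.$$

In the second case, for each of the given $q>n$,

$$F+q\mathbb Z^k=\Big\{\sum_i\lambda_ia_i+qz\ \Big|\ \lambda_i\in\{0,1\}+q\mathbb Z,\ \sum_i\lambda_i=1,\ z\in\mathbb Z^k\Big\}\in\mathcal C.$$

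By Lemma 10, solvability in $\mathcal C$ separates accepting from rejecting machines, so (B) fails. If $\mathcal C$ is complete, then in both cases it contains all finite sets and violates the ACC. ∎

### 4.4 Describing the complement of a run

The remaining domains may contain no finite set with two elements, so they cannot list a run. Instead, we let each configuration of the run contribute one conjunct to the solution. The arguments of the predicates will be quadratic polynomials $p$, and a configuration with code $n$ will contribute the condition $p(n)\in G$, for a suitable unary relation $G$. The next definition collects what we need from the domain.

**Definition 12.** A *test* for a domain $\mathcal C$ is a finite set $\Theta$ of affine Horn clauses with the two properties below. Its predicate variables have arity at most $2$ and include a unary $G$ and a binary $H$.

- **(T1)** For every $L\ge1$ there is a solution of $\Theta$ in $\mathcal C$ in which $H(u,\beta)$ implies $G(uj^2+\beta)$ for $j=1,\dots,L$.
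- **(T2)** For every $L\ge1$ and every solution of $\Theta$ in $\mathcal C$, there are $a,\beta\in M$ such that $\beta\notin G$ and, for all $n,j\in\{1,\dots,L\}$,
$$a/n^2\in M,\qquad H(a/n^2,\beta),\qquad G(aj^2/n^2+\beta).$$

**Lemma 13.** *If a domain $\mathcal C$ has a test, then (B) fails.*

*Proof.* Code the counter values $(c_1,c_2)$ by $n=2^{c_1}3^{c_2}$. The residue of $n$ modulo $6$ determines which counters are zero. So for every non-final state $s$ and every $r\in\{1,\dots,6\}$ there are a state $s^r$ and a factor $\rho_{s,r}\in\{1,2,3,\frac12,\frac13\}$ such that a configuration $(s,n)$ with $n\equiv r\pmod6$ is followed by $(s^r,\rho_{s,r}n)$. The run $(s_t,n_t)_t$ starts at $(s_0,1)$.

We identify a polynomial $p(z)$ of degree at most $2$ with its coefficient vector in $M^3$. For a fixed integer $n$, the value $p(n)$ and the coefficients of $p(z+n)$ are linear terms in this vector. For a fixed rational $\rho$, the identity $p'(\rho z)=p(z)$ between two polynomials $p,p'$ is a system of linear equations.

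We add to the test $\Theta$ new ternary predicate variables $D_1,\dots,D_6$ and $P_s$, one for each state. We also add the following clauses, for all $r$ and all non-final $s$:

$$\begin{aligned}
&\text{(P1)}&&H(u,\beta)\to D_r\big(u(z-r)^2+\beta\big),\\
&\text{(P2)}&&D_r\big(p(z+6)\big)\land G(p(1))\land\dots\land G(p(6))\to D_r(p),\\
&\text{(P3)}&&p'(\rho_{s,r}z)=p(z)\ \land\ D_r(p)\land P_{s^r}(p')\to P_s(p),\\
&\text{(P4)}&&P_{\mathrm{rej}}(p),\\
&\text{(P5)}&&P_{s_0}(p)\to G(p(1)).
\end{aligned}$$

The result is an affine Horn formula equation, computable from the machine.

*Suppose that the machine accepts.* Choose $L\ge6$ bounding all $n_t$, and take a solution of $\Theta$ as in (T1). Put

$$\begin{aligned}
D_r&=\{p\mid p(n)\in G\text{ for all }n\in\{1,\dots,L\}\text{ with }n\not\equiv r\ (\mathrm{mod}\ 6)\},\\
P_s&=\{p\mid p(n)\in G\text{ for all }n\text{ such that }(s,n)\text{ occurs in the run}\}.
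\end{aligned}$$

These sets are finite intersections of affine preimages of $G$, so they belong to $\mathcal C$. We check the clauses.

- (P1) follows from (T1), since $1\le|n-r|\le L$ for the relevant $n$.
- In (P2), the condition $p(n)\in G$ is a premise if $n\le6$. If $n>6$, it follows from $D_r(p(z+6))$ at the argument $n-6$.
- For (P3), let $(s,n)$ occur in the run. If $n\not\equiv r$, then $D_r(p)$ gives $p(n)\in G$. If $n\equiv r$, then $(s^r,\rho_{s,r}n)$ occurs in the run, so $p(n)=p'(\rho_{s,r}n)\in G$.
- (P4) holds because $\mathrm{rej}$ does not occur in the run.
- (P5) holds because $(s_0,1)$ does occur.

*Suppose that the machine rejects,* and assume that there is a solution in $\mathcal C$. Choose $L\ge6$ bounding all $n_t$, and take $a,\beta$ from (T2). For $n,k\in\{1,\dots,L\}$ put

$$p_{n,k}(z)=\frac a{n^2}(z-k)^2+\beta.$$

We claim that $D_r(p_{n,k})$ holds whenever $k\equiv r\pmod 6$. For $k=r$ this follows from (P1). For $k>6$ we have $p_{n,k}(z+6)=p_{n,k-6}(z)$. Moreover, (T2) with $j=k-i$ gives $p_{n,k}(i)\in G$ for $i=1,\dots,6$. So (P2) supplies the induction step.

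Now put $p_t=p_{n_t,n_t}=a(z/n_t-1)^2+\beta$. If $n_{t+1}=\rho n_t$, then $p_{t+1}(\rho z)=p_t(z)$. Starting from (P4) and going backwards along the run, the claim and (P3) yield $P_{s_t}(p_t)$ for all $t$. By (P5), $G$ contains $p_0(1)=\beta$. This contradicts (T2).

Thus solvability in $\mathcal C$ separates accepting from rejecting machines. ∎

**Lemma 14.** *A domain $\mathcal C$ violates (B) and (C) in each of the following cases.*

1. *$M=\mathbb Z$ and $\mathbb Z\setminus\{0\}\in\mathcal C$.*
2. *$M=\mathbb Q$ and $\mathcal C$ contains an interval $J\in\{(0,1),[0,1]\}$.*
3. *$M=\mathbb Q$, $\mathcal C_1$ contains a co-bounded set $S\ne\mathbb Q$, and there is an $N\geq1$ such that every member of $\mathcal C_1$ with at least $N$ elements is co-bounded.*

*Proof.* To refute (B), we give a test in each case.

*Case 1.* Take the clauses

$$x\ne0\to G(x),\qquad G(0)\to\bot,\qquad u\ne0\to H(u,0).$$

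For (T1) let $G=\mathbb Z\setminus\{0\}$ and $H=G\times\{0\}$. For (T2) let $a=(L!)^2$ and $\beta=0$.

*Case 2.* With a further unary predicate variable $E$, take

$$E(\tfrac12),\qquad E(x)\to E(\tfrac x2),\qquad E(x)\to E(\tfrac{x+1}2),\qquad E(x)\to G(x),$$
$$E(u)\land E(u+\beta)\to H(u,\beta),\qquad x\ne0\land G(x)\land E(-x)\to\bot.$$

For (T1) let $E=J$, let $G=L^2J$, and let $H=\{(u,\beta)\mid u\in J,\ u+\beta\in J\}$. These sets satisfy the clauses. If $H(u,\beta)$ holds, then

$$uj^2+\beta=(j^2-1)u+(u+\beta)$$

is a sum of $j^2$ elements of $J$. It therefore lies in $j^2J\subseteq G$.

For (T2), note that in every solution $E$, and hence $G$, contains all dyadic rationals in $(0,1)$. Put $a=2(L!)^2\varepsilon$ and $\beta=-\varepsilon$, where $\varepsilon$ is a power of $\frac12$ so small that $aL^2<1$. For $u=a/n^2$, the numbers $u$, $u+\beta$ and $uj^2+\beta$ are positive multiples of $\varepsilon$ below $1$. This gives $H(u,\beta)$ and $G(uj^2+\beta)$. Since $E(\varepsilon)$ holds, the last clause gives $\beta\notin G$.

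*Case 3.* Take $G(0)\to\bot$, together with $G(i)$ and $H(i,0)$ for $i=1,\dots,N$.

For (T1) choose $c\notin S$, and choose $K$ so large that $G=\{x\mid c+Kx\in S\}$ contains $[1,\infty)$. Let

$$H=\{(u,0)\mid uj^2\in G\text{ for }j=1,\dots,L\}.$$

For (T2), in any solution in $\mathcal C$ the sets $G$ and $\{u\mid H(u,0)\}$ have at least $N$ elements, so they are co-bounded. Take $\beta=0$ and $a$ sufficiently large.

It remains to refute (C). In case 2 the chain $J\subset2J\subset3J\subset\cdots$ violates the ACC. In cases 1 and 3 there are a co-bounded $S\in\mathcal C_1$ and a point $c\notin S$. Let $F\subseteq M$ be finite and $y\notin F$. For large $K$, the preimage of $S$ under $x\mapsto c+K(x-y)$ contains $F$ and omits $y$. So if $\mathcal C$ is complete, it contains every finite subset of $M$ and violates the ACC. ∎

### 4.5 Proof of the dichotomy theorem

*Proof of Theorem 4.* By Lemmas 5 and 6, (D) implies (A) and (C). Clearly (A) implies (B). Affine subspaces satisfy (D) with $m=1$, so Lemma 6 also gives the last sentence of the theorem. It remains to show that (B) and (C) both fail when (D) fails.

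For $M=\mathbb Z$, Lemma 9 shows that Corollary 11 or Lemma 14(1) applies.

For $M=\mathbb Q$, the domain contains a relation that is not an affine subspace. Some section $S$ of it satisfies $0,1\in S\ne\mathbb Q$. There are three cases.

- If $\mathcal C_1$ contains a finite set with at least two elements, apply Lemma 8(1) and Corollary 11.
- If $\mathcal C_1$ contains an infinite set that is not co-bounded, apply Lemma 8(2) and Lemma 14(2).
- Otherwise every member of $\mathcal C_1$ with at least two elements is co-bounded, including $S$. Apply Lemma 14(3) with $N=2$. ∎

## 5 Domains without projection

For a set $\Gamma$ of relations, let $\mathcal C_\Gamma$ be the least domain containing $\Gamma$. Its members are defined by conjunctions of linear equations and atoms $R(\bar t)$, where $R\in\Gamma$ and $\bar t$ is a tuple of linear terms. Such a domain need not be closed under projection. Over $\mathbb Q$ this gives new decidable cases, but for finite $\Gamma$ the criterion (C) remains correct.

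**Theorem 15.** *Let $\Gamma$ be a finite set of definable relations over $\mathbb Q$. For $\mathcal C_\Gamma$, each of (A), (B) and (C) is equivalent to the following condition.*

- **(D′)** *Every relation in $\Gamma$ is a finite union of affine subspaces.*

*Proof.* Assume (D′), and let $d\ge1$ bound the number of subspaces in these unions. We verify the hypotheses of Lemma 5.

Taking products of defining linear terms shows that every member of $\mathcal C_\Gamma$ is the common zero set of polynomials of degree at most $d$. It is thus determined by the vector space of those polynomials of degree at most $d$ that vanish on it. Hence, in each arity, chains have bounded length. This gives the ACC and completeness.

For finite $A$, the set $\alpha(A)$ is the intersection of the affine hull of $A$ with all $f^{-1}(R)$, where $R\in\Gamma$ and $f$ is an affine map with $f(A)\subseteq R$. Write $R=V_1\cup\dots\cup V_h$ with $V_i$ affine. These maps $f$ form the union of the finitely many affine spaces

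$$W_\sigma=\{f\mid f(a)\in V_{\sigma(a)}\text{ for all }a\in A\},\qquad\sigma:A\to\{1,\dots,h\}.$$

For each non-empty $W_\sigma$, compute maps $f_0,\dots,f_l$ that span it affinely. For fixed $x$, the set $\{f(x)\mid f\in W_\sigma\}$ is an affine subspace. As $\mathbb Q$ is infinite, it lies in $R$ iff it lies in one $V_i$. Therefore $\bigcap_{f\in W_\sigma}f^{-1}(R)$ is defined by

$$\bigvee_{i=1}^h\bigwedge_{j=0}^l f_j(x)\in V_i.$$

This computes $\alpha(A)$. Lemma 5 now gives (A) and (C), and hence (B).

Assume next that (D′) fails for $R\in\Gamma$. By (Q), some cell of $R$ has an affine hull that is not contained in $R$. Take $a$ in this cell, and take $b\notin R$ in its affine hull. Then $R_{a,b}$ is infinite and different from $\mathbb Q$.

If some infinite unary member of $\mathcal C_\Gamma$ is not co-bounded, Lemmas 8(2) and 14(2) refute (B) and (C).

Otherwise all infinite unary members are co-bounded. Choose $N\ge2$ larger than the number of cells of each relation in $\Gamma$. The preimage of a cell under an affine map on $\mathbb Q$ is convex, so if it is finite it has at most one element. Hence every unary affine preimage of a relation in $\Gamma$ with at least $N$ elements is infinite, and so co-bounded. The same holds for affine subspaces of $\mathbb Q$.

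Every unary member of $\mathcal C_\Gamma$ is a finite intersection of such preimages and subspaces. So it is co-bounded if it has at least $N$ elements, and Lemma 14(3) refutes (B) and (C). ∎

**Example 16.** For each fixed $d$, solvability over $\mathbb Q$ by conjunctions of disjunctions of at most $d$ linear equations is decidable. For $d\ge2$, allowing existential quantifiers makes it undecidable by Theorem 4.

Solvability by conjunctions of linear equations and disequations is undecidable, although this domain satisfies the ACC. Indeed, along an ascending chain the affine hull stabilises, and afterwards the finite set of omitted hyperplanes can only shrink. So completeness cannot be dropped from (C).

## 6 Polynomial and semialgebraic solutions

Hetzl and Kloibhofer [4, Section 5] ask whether their decidability theorem has an analogue for polynomials. If the degree of the solutions is unrestricted, the first reduction already gives a negative answer.

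**Corollary 17.** *Solvability of affine Horn formula equations over $\mathbb Q$ by systems of polynomial equations is undecidable.*

*Proof.* Every finite subset of $\mathbb Q^k$ is defined by such a system. By Lemma 10, solvability separates accepting from rejecting machines. ∎

The maximality of the affine subspaces also extends beyond linear arithmetic. Define domains over $\mathbb R$ as in Definition 2, using real coefficients. The input formula equations keep their rational coefficients.

**Corollary 18.** *Let $\mathcal C$ be a domain over $\mathbb R$ that is closed under projection and whose unary members are finite unions of points and intervals. If $\mathcal C$ contains a relation that is not an affine subspace, then solvability of affine Horn formula equations in $\mathcal C$ is undecidable.*

*Proof.* The undecidability argument for $\mathbb Q$ in Section 4.5 uses definability only in Lemma 8, and there only through the stated property of unary sets. That argument and the lemmas it invokes remain valid with $\mathbb R$ in place of $\mathbb Q$. ∎

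The condition on unary members holds whenever $\mathcal C$ consists of semialgebraic relations.

## 7 Related Work

**Affine solution problems.** The decidability theorem of [5] builds on Karr's algorithm [8]. Both [5] and [4] reduce a non-Horn equation to finitely many Horn equations. Lemma 5 instead branches on individual counterexamples, which is why it also applies to unions of cosets and unions of subspaces.

**Abstract interpretation.** It is well known that computable best abstractions and the ACC suffice to decide the existence of inductive invariants. Ranzato [15] gives a general formulation. Ascending through a domain by adding one counterexample at a time is an idea of Reps, Sagiv and Yorsh [16]. The domain $\mathcal C^{(1)}$ is Granger's domain of linear congruences [3], and Lefaucheux et al. [9] compute strongest invariants of this kind for multipath affine loops. To our knowledge, neither the necessity of (C) nor the classifications (D) and (D′) have appeared before.

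**Undecidability for individual domains.** Existence of invariants is undecidable for quantifier-free linear integer arithmetic [17] and for semilinear sets [2]. Monniaux proved it undecidable for convex polyhedra, first with a quadratic guard [11] and then with linear guards [12]. He singles out the steps of a run with a parabola, and his invariants in [12] use its tangents. The conditions $p(n)\in G$ in Lemma 13 are a version of that device.

These results concern programs, that is, linear-Horn formula equations. Ours apply to all the domains in Theorems 4 and 15, but use several premises per clause, so they do not subsume the earlier ones. Corollary 17 is close to known undecidability results for affine programs with equality guards [6, 13].

**Constraint satisfaction and clones.** Classifying families of relations by the operations that preserve them is standard in constraint satisfaction. Bodirsky, Jonsson and von Oertzen [1] and Jonsson and Thapper [7] classify the complexity of satisfiability for semilinear expansions of addition. Sections along lines and intersections with reflected copies, as in Lemma 8, appear in [7]. Steps 1 and 3 of Lemma 9 are related to the study of idempotent reducts of abelian groups and modules by Płonka [14] and Szendrei [18]. We included direct proofs of what we need.

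## 8 Conclusion

For definable domains over $\mathbb Q$ or $\mathbb Z$ that are closed under projection, the solution problem is decidable exactly when the domain is a model abstraction with the ACC. The same holds for finitely generated definable domains over $\mathbb Q$ without projection. Within these families, the conditions behind the fixed-point argument of [4] are necessary as well as sufficient. Closure under linear substitution matters here: products of intervals have infinite ascending chains, yet solvability by them is decidable by quantifier elimination.

Two questions remain open. We do not know the classification when the input is restricted to linear-Horn formula equations. We also do not know whether Theorem 4 holds over $\mathbb Z$ without the definability assumption, which the undecidability proof uses only in Step 2 of Lemma 9.
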